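# Survival and Convergence of Automatic Projection Filters With Moving Gauss–Hermite Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic projection filter evaluates its integrals on quadrature nodes that follow a moment-matched Gaussian. The quadrature is usually regarded as a source of error. We show that it can also be the reason the filter exists. For polynomial statistics of any even degree $n\ge4$, the filter with exact integrals can break down after an arbitrarily short time, while the filter with sufficiently many Gauss–Hermite nodes survives on the same data. We then prove convergence to the optimal filter on $\mathbb R^d$, provided that node updates preserve moments. With an exponentially small safeguard, polynomially many nodes suffice, and every conditional moment is almost surely approximated with error $\exp(-n^\beta/C)$ for an explicit $\beta>0$. The drift and sensor may be unbounded and the noise degenerate. The cubic sensor and the Van der Pol oscillator are covered.

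**Index Terms:** projection filter, adaptive bijection, Gauss–Hermite quadrature, moment realizability, convergence rate

## I. Introduction

The projection filter [1], [2] approximates the conditional law of a hidden diffusion within an exponential family. Emzir et al. automated it by differentiating a quadrature approximation of the cumulant-generating function [3]. They then let the nodes follow the filter through Gaussian-based bijections [4]. Their analysis concerns integration at a fixed natural parameter. It leaves open whether the resulting filter keeps running, and whether it approaches the optimal filter as statistics and nodes are added.

Failures have been reported in simulations [5], [6]. Recent work attributes departures from the natural parameter space to numerical error and constrains the parameters to prevent them [7]. Kinetic theory suggests another cause: some moment vectors on $\mathbb R^d$ have no maximum-entropy density [8], [9]. A finite grid removes this obstruction as long as the moments remain realizable on it [10]. The difficulty is to prove that they do.

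The closest convergence results concern other moment methods. Campillo [11], following Dawson, treats scalar models with bounded coefficients, without a rate. Zhao and Sarmavuori [12] prove asymptotic exactness for discrete-time observations, provided that the computed moments remain valid. Error bounds for a closure of unobserved elliptic diffusions on the torus appear in [13].

In this paper, we answer both questions for the Gauss–Hermite bijection with moment-preserving node updates. We first show that exact integration can fail at every degree (Theorem 1). An entropy estimate then shows that a fine quadrature removes this failure (Theorem 2). A Harnack inequality for nonnegative polynomials gives survival with polynomially many nodes, under a small safeguard and for arbitrary update times (Theorem 3). Finally, every positive moment closure is accurate at a stretched-exponential rate for as long as it exists (Theorem 4). Together, these give our main result, the convergence of the filter that is computed on the nodes (Theorem 5).

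Section II defines the model and the filter. Section III contains the results and their proofs. Section IV applies them to the examples of [4], and Section V concludes.

## II. Automatic Projection Filter on Moving Nodes

On a fixed interval $[0,T]$, consider
$$
dx_t=f(x_t)\,dt+B\,dW_t,\qquad dy_t=h(x_t)\,dt+dV_t. \tag{1}
$$
Here $x_t\in\mathbb R^d$, $y_0=0$, and $x_0\sim p_0$ and the standard Wiener processes $W,V$ are independent. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\rho(\varphi)=\int\varphi\,d\rho$. Let $\Pi_n$ be the polynomials of degree at most $n$, where $n$ is even, and let $\Pi_n^+$ be the nonnegative ones. Unless stated otherwise, constants $C$ depend only on the model and $T$. We assume the following for some integer $k\ge1$.

**Assumption 1.** $f(x)=Ax+Bb(x)$, the pair $(A,B)$ is controllable, and $x^\top f(x)\le C\langle x\rangle^2$.

**Assumption 2.** The entries of $b$ and $h$ are real-valued finite linear combinations of functions $x^\alpha e^{i\omega^\top x}$ with $|\alpha|\le k$ and $\omega\in\mathbb R^d$.

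**Assumption 3.** The density $p_0$ is positive and $C^1$, $|\nabla\log p_0|\le C\langle x\rangle^k$, and $p_0(e^{|x|^2/C})<\infty$.

For a function $\chi$ with values in $\{0,1\}$, set
$$
D=B^\top\nabla,\qquad \mathcal L_\chi=(Ax)^\top\nabla+\tfrac12D^\top D+\chi\, b^\top D .
$$
Thus $\mathcal L=\mathcal L_1$ generates the signal. For $G_q=(q+|x|^2)^{q/2}$ with $q\ge2$ even, the assumptions give
$$
\mathcal L_\chi G_q\le CqG_q,\qquad p_0(G_q)\le(Cq)^{q/2}. \tag{2}
$$

We recall standard facts from [14]. The law $\mathbb P$ of $y$ is equivalent to Wiener measure $\mathbb Q$. The optimal filter is $\pi_t=\sigma_t/\sigma_t(1)$, where $\sigma_t=p_0U_{0,t}$ and $\inf_t\sigma_t(1)>0$ almost surely. The Kallianpur–Striebel kernels $U_{s,t}$ are positive, form a flow, and depend only on the increments of $y$ on $[s,t]$. If $\nu$ has enough moments, then $\nu_t=\nu U_{s,t}$ solves the Zakai equation
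$$
d\nu_t(\varphi)=\nu_t(\mathcal L\varphi)\,dt+\nu_t(h\varphi)^\top dy_t
$$
for smooth $\varphi$ whose derivatives grow polynomially. All expectations over $y$ are under $\mathbb Q$.

Let $z_i,w_i$ be the tensor Gauss–Hermite rule for the standard Gaussian, with $N$ points per axis. For a Gaussian density $q_\xi$ with parameters $\xi=(\mu,\Sigma)$, the second bijection of [4] replaces Lebesgue measure by
$$
\lambda_\xi=\sum_i\frac{w_i}{q_\xi(x_i)}\,\delta_{x_i},\qquad x_i=\mu+\Sigma^{1/2}z_i .
$$
Any choice of matrix square root is allowed. Let $c$ list the monomials in $\Pi_n$, including $1$. Between node updates, the filter is
$$
\rho_t=e^{c^\top\theta_t+\chi h^\top y_t}\lambda_\xi,\qquad
\rho_t(cc^\top)\,\dot\theta_t=\rho_t\big(\mathcal L_\chi c-\tfrac12\chi|h|^2c\big)+\varepsilon_t\gamma(c), \tag{3}
$$
with output $\hat\pi_t=\rho_t/\rho_t(1)$. We consider two versions.

- The **plain filter** has $\chi=1$ and $\varepsilon_t=0$. If the entries of $h$ lie in $\Pi_n$, eliminating the constant statistic from (3) gives [4, Eq. (8)], with all expectations computed by quadrature. Replacing $\lambda_\xi$ by Lebesgue measure gives the **exact projection filter**.
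- The **guarded filter** has $\chi=1_{\{|x|\le n\}}$ and $\varepsilon_t=n^{-n(2T-t)/(8T)}$. The measure $\gamma$ has density proportional to $(1+|x|^2/n^2)^{-(n+d+1)/2}$. It is normalized by $\gamma(\Phi)=1$, where $\Phi=(1+|x|^2/n^2)^{n/2}$. This small heavy-tailed source is analogous to a defensive mixture in importance sampling [15].

**Algorithm 1.** Fix finitely many update times, the first being $0$. At each of them:

1. Take the current moments $\rho_{t-}(c)$, with $\rho_{0-}=p_0+\varepsilon_0\gamma$.
2. Let $\xi$ be the corresponding normalized mean and covariance.
3. Choose $\theta$ so that $\rho_t(c)=\rho_{t-}(c)$ on the new nodes.
4. Integrate (3) until the next update, or until $T$.

Step 3 differs from [4], where $\theta$ is retained when the nodes move. The *lifetime* $\zeta$ is the first time that an update fails or $\theta$ explodes. We set $\zeta=\infty$ if neither happens on $[0,T]$.

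By Itô's formula and Step 3, for $P\in\Pi_n$ and $t<\zeta$,
$$
\rho_t(P)=p_0(P)+a_t\gamma(P)+\int_0^t\rho_s(\mathcal L_\chi P)\,ds+\int_0^t\rho_s(\chi hP)^\top dy_s, \tag{4}
$$
where $a_t=\varepsilon_0+\int_0^t\varepsilon_s\,ds$. The next lemma is the usual realizability criterion (compare [10]).

**Lemma 1.** Fix $\xi$. Suppose that a linear functional $\rho$ on $\Pi_n$ is positive on every nonzero polynomial that is nonnegative at the nodes. Then $\rho$ has a unique representation as in (3), with $\rho(cc^\top)$ invertible, and $\theta$ depends continuously on $(\rho,y)$.

*Proof.* No nonzero $P$ vanishes at all nodes, since the hypothesis would apply to both $P$ and $-P$. Hence $\lambda_\xi(e^{c^\top\theta+\chi h^\top y})-\rho(c^\top\theta)$ has a positive definite Hessian. It tends to infinity along every ray, so it has a unique minimizer. The implicit function theorem gives continuity. ∎

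Let $Z$ be a standard Gaussian vector. The semigroup generated by $\mathcal L_0$ is
$$
S_t\varphi(x)=\mathbb E\,\varphi(e^{tA}x+\Gamma_t^{1/2}Z),\qquad \Gamma_t=\int_0^te^{sA}BB^\top e^{sA^\top}ds .
$$
It preserves both $\Pi_n$ and $\Pi_n^+$. The first part of the following lemma is classical [16].

**Lemma 2.**

1. For $0<t\le1$, we have $\Gamma_t\succeq C^{-1}t^{2d-1}I$ and $|\Gamma_t^{-1/2}e^{tA}B|\le Ct^{-1/2}$.
2. If $P\in\Pi_n^+$, $\Gamma\succ0$ and $u(x)=\mathbb EP(x+\Gamma^{1/2}Z)$, then $|v^\top\nabla u|\le\sqrt{2n}\,|\Gamma^{-1/2}v|\,u$. In particular, $|DS_tP|\le C\sqrt{n/t}\,S_tP$ for $t\le1$.

*Proof.* By Cayley–Hamilton, $g(s)=B^\top e^{stA^\top}\omega$ solves a linear equation of order $d$ whose coefficients are continuous in $t\in[0,1]$. Compactness gives
$$
|g(1)|^2+\sum_{j<d}|g^{(j)}(0)|^2\le C\int_0^1|g|^2ds=Ct^{-1}\omega^\top\Gamma_t\omega .
$$
By controllability, the sum is at least $C^{-1}t^{2d-2}|\omega|^2$. This proves the first part.

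For the second, $v^\top\nabla u=\mathbb E[(Z^\top\Gamma^{-1/2}v)P(x+\Gamma^{1/2}Z)]$. Integrate in the direction $\Gamma^{-1/2}v$ by the Gauss–Hermite rule with $n/2+1$ points. This rule is exact here, its weights are positive, and its nodes are bounded by $\sqrt{2n}$. ∎

## III. Survival and Convergence

### A. Breakdown under exact integration

In one dimension, the interior of the natural parameter space consists of the exponents with negative $x^n$-coefficient. The exact filter need not stay there.

**Theorem 1.** Let $n\ge4$, and consider
$$
dx_t=-(-1)^{n/2}\sin x_t\,dt+dW_t,\qquad dy_t=\tfrac14x_t^2\,dt+dV_t,\qquad p_0\propto e^{-x^2/2-\delta x^n}. \tag{5}
$$
There is $v_*>0$, depending only on $n$, with the following property. For every continuous observation path, the exact projection filter started at $p_0$ reaches the boundary of its parameter space at time $(1+o(1))\delta/v_*$ as $\delta\downarrow0$. It is even up to that time and has no continuation by even densities.

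*Proof.* Write the density as $e^{\ell_t}$ and put $v_t=c^\top\dot\theta_t$. In the interior, (3) is locally Lipschitz and invariant under $x\mapsto-x$. Uniqueness therefore makes $\ell_t$ even.

At the standard Gaussian density $\phi$, the velocity $v^0$ is the $L^2(\phi)$-projection of $\mathcal L^*\phi/\phi-h^2/2$ onto $\Pi_n$. Using $e^{ix}=e^{-1/2}\sum_j i^j\mathrm{He}_j/j!$ and $(x-\partial_x)\mathrm{He}_j=\mathrm{He}_{j+1}$, we obtain
$$
v^0=e^{-1/2}\sum_{j=1}^{n/2}\frac{(-1)^{n/2-j}}{(2j-1)!}\mathrm{He}_{2j}+\frac12\mathrm{He}_2-\frac{x^4}{32}.
$$
Its $x^n$-coefficient $v_*$ is positive and its $x^{n-2}$-coefficient is negative. For $n=4$, they are $e^{-1/2}/6-1/32$ and $1/2-2e^{-1/2}$. Choose a closed ball $\mathcal V$ of even polynomials around $v^0$ on which both signs persist.

As long as the velocity stays in $\mathcal V$, we have $\ell_t=\log p_0+hy_t+t\bar v_t$ with $\bar v_t\in\mathcal V$. After its $x^n$-term is removed, $\bar v_t$ is bounded above, uniformly over $\mathcal V$. Hence $\ell_t\le C-x^2/4$ for small $t$, until the boundary is reached.

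By dominated convergence, $v_t\to v^0$ uniformly as $(t,\delta)\to0$. The velocity therefore cannot leave $\mathcal V$ on a short interval independent of $\delta$. The leading coefficient starts at $-\delta$, so it reaches zero at the stated time.

At that time, the $x^{n-2}$-coefficient of $\ell_t$ is negative. Dominated convergence shows that the velocity is continuous on the nearby integrable even densities. Its leading coefficient is positive there, so an even continuation would immediately become nonintegrable. ∎

### B. Survival under fine quadrature

Reaching this boundary does not stop the plain filter.

**Theorem 2.** Suppose that $|b|+|\nabla b|\le C\langle x\rangle$ and that $h$ is polynomial. Fix $n\ge\max(4,\deg h)$ and the update times. Then, for every $\kappa>0$, the plain filter satisfies
$$
\lim_{N\to\infty}\mathbb P\Big(\zeta\le T,\ \inf_{t<\zeta}\rho_t(1)\ge\kappa\Big)=0 .
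$$

The proof rests on the following lemma. In this subsection, constants may also depend on $n$, $\kappa$, $M$ and the compact sets involved.

**Lemma 3.** Let $\lambda_j$ be quadrature measures with $N_j\to\infty$ and with $\xi_j$ in a compact set of nondegenerate parameters. Let $\rho_j=e^{\ell_j}\lambda_j$, where $\ell_j\in\Pi_n$, $\rho_j(1)\ge\kappa$ and $\rho_j(\langle x\rangle^n)\le M$. Under the hypotheses of Theorem 2:

1. $\rho_j(\ell_j)\ge-C$.
2. If $\rho_j(\ell_j)$ is bounded above, then $\ell_j$ is bounded in $\Pi_n$.
3. If $\ell_j$ is bounded, then $\limsup_j\rho_j(\mathcal L\ell_j)\le C$, where $C$ does not depend on that bound.

*Proof.* The measures $\lambda_j$ converge vaguely to Lebesgue measure. Gauss rules do not overestimate even moments, so $\sum_iw_ie^{s|z_i|^2}\le(1-2s)^{-d/2}$ for $0\le s<1/2$. Consequently, $\lambda_j(e^{-|x|^2/2})\le C$. With $\ell^-=\max(-\ell,0)$, we also have
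$$
\ell^-e^\ell\le|x|^2e^\ell+e^{-|x|^2}. \tag{6}
$$
This proves the first claim.

In the second claim, (6) shows that $\rho_j(|\ell_j|)$ is bounded. For some $K$, the set $E_j=\{|x|\le K,\ |\ell_j(x)|\le K\}$ therefore has $\rho_j(E_j)\ge\kappa/2$. Thus $\lambda_j(E_j)\ge e^{-K}\kappa/2$.

If $\ell_j$ were unbounded, a normalized subsequence would converge to a nonzero polynomial $u$. For every $s>0$, the sets $E_j$ would eventually lie in $\{|x|\le K,\ |u|\le s\}$. The volume of this compact set tends to zero with $s$, which contradicts vague convergence.

For the third claim, pass to a subsequence with $\ell_j\to\ell$. Then $\int\langle x\rangle^ne^\ell dx\le M$. Let $\psi_R$ be a smooth cutoff at scale $R$, equal to one on $|x|\le R$. Since $e^\ell\mathcal L\ell\le\mathcal Le^\ell$,
$$
\lim_j\rho_j(\psi_R\mathcal L\ell_j)\le\int e^\ell\,\mathcal L^*\psi_R\,dx\le C .
$$

It remains to control the tail. Let $-u$ be the homogeneous part of $\ell$ of degree $n$. Integrability forces $u\ge0$. A smooth nonnegative function satisfies $|\nabla u|^2\le C'u$ on compact sets, so homogeneity gives $|x|^2|\nabla u|^2\le C'u|x|^n$. Here $C'$ may depend on $\ell$. On $|x|>R$, it follows that
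$$
|\mathcal L\ell_j|\le C'\sqrt{u|x|^n}+(o(1)+C'/R)|x|^n,\qquad u\le\ell_j^-+(o(1)+C'/R)|x|^n .
$$
By (6), $\rho_j(1_{|x|>R}\,\ell_j^-)\le MR^{2-n}+Ce^{-R^2/2}$. By Cauchy–Schwarz, the tail contribution vanishes as $j\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 2.* It suffices to work under $\mathbb Q$. By (2), (4) and the supermartingale maximal inequality, $\rho_t(\langle x\rangle^n)$ exceeds $M$ with probability $O(1/M)$, uniformly in $N$. Stop the filter when this happens or when $\rho_t(1)<\kappa$. We proceed by induction over the update intervals.

Suppose that the incoming moments lie in a fixed compact set of functionals that are strictly positive on $\Pi_n^+\setminus\{0\}$. This holds at time zero. The new $\xi$ then lies in a compact set.

Step 3 minimizes the convex function $\Psi(\ell)=\lambda_\xi(e^\ell)-\rho(\ell)$, and $\Psi(-|x|^2)\le C$. Consider any sequence with $N\to\infty$, coefficient norm $|\ell|\to\infty$ and $\ell/|\ell|\to u$. If $u$ is positive somewhere, then $\lambda_\xi(e^\ell)$ grows exponentially in $|\ell|$. Otherwise, $-\rho(\ell)\ge|\ell|/C$ eventually. In both cases $\Psi\to\infty$. Hence, for large $N$, the update succeeds and the new exponent is uniformly bounded.

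Between updates, $\ell_t=c^\top\theta_t+h^\top y_t$ belongs to $\Pi_n$, so it is an admissible test function in (3). For $\mathcal H_t=\rho_t(\ell_t-1)$, Itô's formula gives the same entropy balance as for the Zakai equation:
$$
d\mathcal H_t=\rho_t\big(\mathcal L\ell_t+\tfrac12|h|^2\big)dt+\rho_t(\ell_th)^\top dy_t .
$$
The stopped process $\rho_t(h_i)$ and its drift are bounded, and $\rho_t(h_i^2)$ is one of its diffusion coefficients. Thus $\mathbb E\int\rho_t(|h|^2)\,dt\le C$.

Fix a level $H$. By Lemma 3, for all large $N$, the condition $\mathcal H_t\le H$ bounds $\ell_t$ and implies $\rho_t(\mathcal L\ell_t)\le C$, with $C$ independent of $H$. Since $\mathcal H_t\ge-C$, optional stopping shows that $H$ is reached with probability at most $C/H$.

Outside this event, $\ell_t$ remains bounded, so there is no explosion. The density $e^{\ell_t}$ is also bounded below on the unit ball. Vague convergence then gives the induction hypothesis at the next update. Choosing each $H$ large, and $M$ large at the outset, finishes the proof. ∎

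### C. Survival with polynomially many nodes

The guarded filter admits a quantitative statement under Assumptions 1–3 alone.

**Theorem 3.** Let $a=4[(d+1)(2k+d+3)+3d+7]$. For all sufficiently large $n$, all $N\ge n^a$, and every finite set of update times, the guarded filter satisfies $\mathbb Q(\zeta\le T)\le Cn^{-2}$.

Throughout this subsection, $n$ is large and
$$
\tau=n^{-2k-d-3},\quad \vartheta=\tau^d/n,\quad M=n^{d+3}/\tau,\quad \delta=\frac{\vartheta}{Mn^{2d+3}},\quad G=n^{-n}G_n .
$$
Then $n^a=\delta^{-4}$. Moreover, $G\le\Phi$ everywhere, and $\Phi\le2G$ on $|x|\ge n^2$.

For $P\in\Pi_n$, let $P^\circ$ be the homogeneous polynomial of degree $n$ with $P(x)=P^\circ(x/n,1)$. Define
$$
\|P\|=\sup_x|P(x)|/\Phi(x)=\max_{\mathbb S^d}|P^\circ| .
$$
By central projection, $\gamma(P)$ is the spherical average of $P^\circ$. Bernstein's inequality on great circles shows that $P^\circ$ is $n\|P\|$-Lipschitz on the sphere. Together with Euler's identity, it gives $\|\partial_iP\|\le2\|P\|$ and $\|x_j\partial_iP\|\le2n\|P\|$. It follows that
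$$
\|\mathcal L_0P\|\le Cn\|P\|,\qquad \|P(\cdot+v)\|\le e^{2|v|}\|P\|,\qquad \gamma(P)\ge\frac{\|P\|}{Cn^d}\ \text{ if }P\ge0 . \tag{7}
$$
For the last bound, note that $P^\circ\ge\|P\|/2$ on a cap of radius $1/(2n)$.

Call a linear functional $\rho$ on $\Pi_n$ *spread* if, for all $P\in\Pi_n^+$ and $|v|\le\vartheta$,
$$
\rho(P(\cdot+v))\le M\rho(P),\qquad \max\{\varepsilon_0,\rho(G)\}\,\|P\|\le M\rho(P). \tag{8}
$$
The first condition will prevent concentration between the nodes, and the second will prevent concentration beyond them. The next proof adapts a standard construction of positive quadratures from polynomial inequalities [17].

**Proposition 1.** Let $\rho$ and $\rho'$ be spread, let $\xi$ be the mean and covariance of $\rho'$, and let $N\ge\delta^{-4}$. Then $\rho$ satisfies the hypothesis of Lemma 1 on the nodes of $\lambda_\xi$.

*Proof.* We first locate the nodes. Taking $P=1$ in (8) and using $|x|^2\le2n^2(1+2^{-n/2}G)$ gives $\rho'(|x|^2)\le3n^2\rho'(1)$. Taking $P=(e^\top(x-\mu))^2$ and $v=\vartheta e$, for unit vectors $e$, gives $\Sigma\succeq\vartheta^2M^{-1}I$.

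The function $u=\mathrm{He}_N(z)e^{-z^2/4}$ solves $u''+(N+\frac12-\frac{z^2}4)u=0$. By Sturm comparison, each point of $[-\sqrt N,\sqrt N]$ is within $5/\sqrt N$ of a zero. Consequently, every $x$ with $|x|\le1/\delta$ is within $\delta$ of a node.

Let $P$ be nonnegative at the nodes, with $\|P\|=1$. Write $\bar P(x)$ for its average over the ball of radius $\vartheta$ around $x$.

Suppose first that $|x|\le n^2$, and let $K$ be the maximum of $|P|$ on this ball. The Markov–Kellogg inequality [18] gives $|\nabla P|\le n^2K/\vartheta$ there. Every point of the ball is within $2\delta$ of a node in the ball, so $P\ge-2n^2\delta K/\vartheta$ on it. In particular, $P$ attains the value $K$, and $P\ge K/2$ on a fraction $C^{-1}n^{-2d}$ of the ball. Therefore
$$
\bar P(x)\ge C^{-1}n^{-2d}K\ge0,\qquad P(x)\ge-\eta\bar P(x),\qquad \eta=\frac{C}{Mn}.
$$

Next, the nodes and their antipodes, projected to $\mathbb S^d$, are $Cn\delta$-dense. Bernstein's inequality gives $P\ge-Cn^2\delta\,\Phi$ everywhere. On $|x|\ge n^2$, we thus have $P\ge-\eta G$ and $|\bar P|\le4G$.

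It follows that $R=\eta(\bar P+5G)$ and $P_1=P+R$ both belong to $\Pi_n^+$. Also, $\|P_1\|\ge1/2$ and $\bar P\le\bar P_1$. By (8),
$$
\rho(R)\le\eta\big(\rho(\bar P_1)+5\rho(G)\big)\le11\eta M\rho(P_1)\le\tfrac12\rho(P_1).
$$
Hence $\rho(P)\ge\rho(P_1)/2>0$. ∎

**Proposition 2.** The functional $p_0+\varepsilon_0\gamma$ is spread. Outside an event of $\mathbb Q$-probability at most $Cn^{-2}$, the guarded filter is spread and satisfies $\rho_s(\Phi)\le2^n$ for all $s\le T$ with $s<\zeta$. The bound does not depend on $N$ or on the update times.

*Proof.* *Upper bounds.* By (2), we have $p_0(G)\le\varepsilon_0$ and $\mathcal L_\chi G\le CnG\le(\dot\varepsilon_s/\varepsilon_s)G$. Thus $\rho_s(G)/\varepsilon_s$ starts at most at $2$ and has drift at most $1$. The same holds for $\rho_s(1)$. Outside an event of probability $Cn^{-2}$,
$$
\rho_s(G)\le n^2\varepsilon_s,\qquad \rho_s(1)\le n^2,\qquad \rho_s(\Phi)\le2^{n/2}\rho_s(1+G)\le2^n. \tag{9}
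$$

*A comparison functional.* For $t\in[0,T]$, put $t_-=\max(t-\tau,0)$ and
$$
\nu_t(P)=\rho_{t_-}(S_{t-t_-}P)+\int_{t_-}^t\varepsilon_r\gamma(S_{t-r}P)\,dr ,
$$
where $\rho_0=p_0+\varepsilon_0\gamma$ on $\Pi_n$. For $P\in\Pi_n^+$ and $|v|\le\vartheta$, we claim that
$$
\nu_t(P)\ge C^{-1}\tau n^{-d}\varepsilon_t\|P\|,\qquad \nu_t(P(\cdot+v))\le2\nu_t(P)+C\varepsilon_t\|P\|. \tag{10}
$$
The first bound follows from (7), using the integral when $t\ge\tau$ and the initial term $\varepsilon_0\gamma$ otherwise.

In the second bound, (7) controls all terms containing $\gamma$. If $t\ge\tau$, Lemma 2 gives $S_\tau[P(\cdot+v)]\le2S_\tau P$. If $t<\tau$, write $S_t[P(\cdot+v)]=(S_tP)(\cdot+v')$ with $|v'|\le2\vartheta$. On $|x|\le n^2$, Assumption 3 gives $p_0(x)\le2p_0(x+v')$. The remaining region contributes at most $C\|P\|p_0(G)$. This proves (10). Taking $t=0$ also proves the first assertion of the proposition.

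*The Harnack inequality.* Fix $t$ and a nonzero $P\in\Pi_n^+$. For $s\in[t_-,t]$ with $s<\zeta$, put
$$
Y_s=\rho_s(S_{t-s}P)+\int_s^t\varepsilon_r\gamma(S_{t-r}P)\,dr .
$$
Then $Y_{t_-}=\nu_t(P)$. By (4), including across node updates,
$$
dY_s=\rho_s(\chi b^\top DS_{t-s}P)\,ds+\rho_s(\chi hS_{t-s}P)^\top dy_s .
$$
By Lemma 2 and positivity, the two coefficients are bounded by $Cn^k\sqrt{n/(t-s)}\,Y_s$ and $Cn^kY_s$. Thus $\log Y_s$ has total drift $o(1)$ and quadratic variation at most $Cn^{-d-3}$. The exponential martingale inequality gives
$$
\tfrac12\nu_t(P)\le Y_s\le2\nu_t(P)
$$
for all such $s$, except with probability $2\exp(-n^{d+3}/C)$.

Take a grid of times with spacing at most $n^{-n}$, and an $n^{-n}$-net of $\{P\in\Pi_n^+:\|P\|=1\}$. There are at most $\exp(Cn^{d+1}\log n)$ pairs $(t,P)$, so the last bound holds for all of them except with probability $n^{-2}$.

Given $s$, choose the first grid time $t\ge s$. By (7) and (9), passing from the net to an arbitrary unit $P$, and from $Y_s$ to $\rho_s(P)$, costs at most $3^nn^{-n}$. This is negligible compared with the lower bound in (10). Hence
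$$
\tfrac13\nu_t(P)\le\rho_s(P)\le3\nu_t(P)\qquad\text{for all }P\in\Pi_n^+ .
$$
Combining this with (9) and (10) gives (8). ∎

*Proof of Theorem 3.* On the event in Proposition 2, the moments and their left limits lie in the compact set of spread functionals with $\rho(\Phi)\le2^n$. By Proposition 1, Lemma 1 applies on this entire set, for each grid that the algorithm selects. Every update therefore succeeds. Continuity in Lemma 1 keeps $\theta$ bounded between updates. ∎

### D. Accuracy of positive moment closures

The error estimate uses only positivity and (4). A *closure of order $n$* is an adapted process of positive measures, with finite moments of order $n$, that satisfies (4) for $P\in\Pi_{\lfloor n/8\rfloor}$ before a stopping time $\zeta$. We allow any progressively measurable $\chi_s(x)\in\{0,1\}$ that equals one on $|x|\le n$. We also allow any continuous, adapted, nondecreasing $a_t$ with $0\le a_t\le(1+T)n^{-n/8}$. Both versions of Algorithm 1 are closures, and so is $\sigma$.

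**Theorem 4.** Let $\beta=1/(8d(k+1))$ and $J=\lfloor n^\beta\rfloor$. For each polynomial $\varphi_0$ and all sufficiently large $n$, every closure of order $n$ satisfies
$$
\mathbb Q\Big(\sup_{t\le T,\ t<\zeta}|\rho_t(\varphi_0)-\sigma_t(\varphi_0)|>e^{-J/(9d^2)}\Big)\le e^{-\sqrt J/2}.
$$

We iterate Duhamel's formula, as in Wiener chaos methods [19]. Because the coefficients are unbounded, we iterate only $J$ times and only on short intervals. The resulting errors are then propagated in total variation.

*Proof.* Stopping times in a Brownian filtration are predictable. We may therefore stop before $\zeta$, continue with the exact flow $U$, and pass to the limit in the final bound. So assume that $\zeta=\infty$.

*Step 1: Decomposition.* In this proof, put $\tau=T/\lceil TJ^{2k+1}\rceil$, $s_j=j\tau$, $\Lambda=e^{\sqrt J}$ and $\Omega=n^{1/4}$. Let $\rho^0=\sigma$. For $j\ge1$, let $\rho^j$ equal $\rho$ up to $s_j$ and follow $U$ afterward. These are at most $n$ closures, and
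$$
\rho-\sigma=\sum_je^j,\qquad e^j=\rho^{j+1}-\rho^j .
$$

For even $2\le q\le n/8$, we have $a_T\gamma(G_q)\le a_Tn^q\le C$. Apply (2) and the maximal inequality to each $e^{-Cqt}\rho_t^j(G_q)$. This gives a stopping time $\varsigma$ with $\mathbb Q(\varsigma\le T)\le n^2/\Lambda$ such that
$$
\rho^j_t(G_q)\le\Lambda(Cq)^{q/2}\qquad\text{for all such }q,\text{ all }j,\text{ and }t<\varsigma . \tag{11}
$$
Below, $\|X_t\|_2$ denotes the $L^2(\mathbb Q)$-norm of $1_{t<\varsigma}X_t$.

*Step 2: Test functions.* A *packet* is a function $\varphi=Pe^{i\omega^\top x}$ with $P=\sum_\alpha p_\alpha x^\alpha$ of degree at most $2kJ$. Put $[\varphi]=\sum_\alpha|p_\alpha|J^{|\alpha|}$. By (11), $\|\rho_t^j(\varphi)\|_2\le C\Lambda[\varphi]$.

We have $S_s\varphi=P_se^{i\omega_s^\top x}$, where $\omega_s=e^{sA^\top}\omega$ and
$$
\partial_sP_s=\mathcal L_0P_s+i(B^\top\omega_s)^\top DP_s-\tfrac12|B^\top\omega_s|^2P_s .
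$$
In the coefficient norm, $D$ is bounded by $C$ and $\mathcal L_0$ by $CJ$. For $s\le2\tau$, Gronwall's inequality gives
$$
[S_s\varphi]\le Ce^{-I_s/4}[\varphi],\qquad I_s=\int_0^s|B^\top\omega_r|^2dr=\omega^\top\Gamma_s\omega . \tag{12}
$$

The functions $hS_s\varphi$ and $b^\top DS_s\varphi$ are finite sums of terms of the same form. The degree rises by at most $k$, and the frequencies lie within $C$ of $\omega_s$. Their total coefficient norms are at most
$$
CJ^k[\varphi]\qquad\text{and}\qquad CJ^k(1+|B^\top\omega_s|)e^{-I_s/4}[\varphi],
$$
respectively. Since $\int\dot I_se^{-I_s/2}ds\le2$, Cauchy–Schwarz gives, for every $\omega$,
$$
\int_0^{2\tau}(1+|B^\top\omega_s|)e^{-I_s/4}ds\le C\sqrt\tau . \tag{13}
$$

*Step 3: Duhamel's formula.* Let $\nu$ be one of the $\rho^j$, let $\varphi$ be a packet with $|\omega|\le3\Omega$, and let $0\le t-r\le2\tau$. Then
$$
\nu_t(\varphi)=\nu_r(S_{t-r}\varphi)+\int_r^t\nu_s(b^\top DS_{t-s}\varphi)\,ds+\int_r^t\nu_s(hS_{t-s}\varphi)^\top dy_s+R_t, \tag{14}
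$$
with $\|R_t\|_2\le e^{-n}[\varphi]$.

To prove this, replace $e^{i\omega^\top x}$ by its Taylor polynomial of degree $m=\lfloor n/16\rfloor$, obtaining a polynomial $\tilde\varphi$. Equation (4) applies along the curve $S_{t-s}\tilde\varphi$. The remainder $S_{t-s}(\varphi-\tilde\varphi)$ and its gradient are bounded by
$$
C^nn^{-3m/4}(n+|x|^2)^{(m+1+2kJ)/2}[\varphi].
$$
Now use (11), the Itô isometry, and $\Lambda n^{CJ}\le C^n$. Up to a factor $C^n[\varphi]$, the error terms are as follows.

- The Taylor remainders contribute $n^{-m/4}$.
- Removing $\chi$ affects only $|x|>n$. By Markov's inequality with the largest $q$ in (11), this contributes $n^{-n/16}$.
- The source contributes $n^{-n/8+m/4}$, since $\gamma((n+|x|^2)^{q/2})\le n^q$ for $q\le n$.

This proves (14). The same estimates give $\|e^0_0(S_t\varphi)\|_2\le e^{-n}[\varphi]$ for $t\le2\tau$, while $e^j_{s_j}=0$ for $j\ge1$. On an interval where $\nu$ follows $U$, formula (14) holds for every frequency, with $R_t=0$.

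*Step 4: Low and high frequencies.* Fix $j$. Define $\Omega_0=\Omega$ and $\Omega_{i+1}=e^{C\tau}\Omega_i+C$, so that $\Omega_J\le3\Omega$. Let $F_i$ be the supremum of $\|e^j_t(\varphi)\|_2$ over $t\in[s_j,s_{j+2}\wedge T]$ and over packets satisfying
$$
[\varphi]\le1,\qquad \deg P\le k(J+i),\qquad |\omega|\le\Omega_i .
$$
Apply (14) with $r=s_j$. By Step 2 and the Itô isometry,
$$
F_i\le3e^{-n}+CJ^k\sqrt\tau\,F_{i+1}\le3e^{-n}+\tfrac14F_{i+1}.
$$
Since $F_J\le C\Lambda$, we obtain
$$
F_0\le C\Lambda4^{-J}. \tag{15}
$$

For high frequencies, suppose that $s_{j+2}\le T$, and let $\nu$ be $\rho^j$ or $\rho^{j+1}$. Both follow $U$ after $s_{j+1}$. Put $\tau'=\tau/(2J)$, $\Omega_0'=\Omega$ and $\Omega'_{i+1}=e^{-C\tau}\Omega'_i-C$, so that $\Omega'_J\ge\Omega/3$.

Define $F_i'$ like $F_i$, but with $\nu$ in place of $e^j$, frequencies $|\omega|\ge\Omega_i'$, and times $t\in[s_{j+1}+(J-i)\tau',s_{j+2}]$. Lemma 2 and the choice of $\beta$ give
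$$
I_{\tau'}\ge C^{-1}(\tau')^{2d-1}\Omega^2\ge C^{-1}J^{2k+2}.
$$
Applying (12)–(14) on $[t-\tau',t]$ yields $F_i'\le C\Lambda e^{-J^2}+F'_{i+1}/4$. Hence $F_0'\le C\Lambda4^{-J}$. Together with (15), this gives
$$
\sup_{\omega\in\mathbb R^d}\|e^j_t(e^{i\omega^\top x})\|_2\le C\Lambda4^{-J},\qquad s_{j+2}-\tau/2\le t\le s_{j+2}. \tag{16}
$$

*Step 5: Total variation.* Let $t=s_{j+2}$ and $s=e^{-J/(2d^2)}$. Compare (1), started at $x$, with the model in which $b=h=0$. By Girsanov's theorem, their relative entropy over time $s$ is at most $Cs\langle x\rangle^{2k}$. Pinsker's inequality gives
$$
\mathbb E\|\delta_xU_{t-s,t}-\delta_xS_s\|_{\rm TV}\le C\sqrt s\,\langle x\rangle^k .
$$
By independence of the observation increments, replacing $e_t^j$ by $e^j_{t-s}S_s$ therefore costs at most $C\Lambda\sqrt s$ in expected total variation on $\{t-s<\varsigma\}$.

The Fourier transform of $e^j_{t-s}S_s$ is $e^j_{t-s}(e^{i\omega_s^\top x})\,e^{-\omega^\top\Gamma_s\omega/2}$. By (16), Lemma 2 and Fourier inversion, its density has expected supremum at most $C\Lambda4^{-J}s^{-d^2}$ on that event. Its variation outside $|x|\le1/s$ is at most $C\Lambda s^2$, by (11). Thus
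$$
\mathbb E\big[1_{t<\varsigma}\|e_t^j\|_{\rm TV}\big]\le C\Lambda\big(\sqrt s+4^{-J}s^{-d^2-d}+s^2\big)\le C\Lambda e^{-J/(4d^2)}.
$$

From now on, constants may depend on $\varphi_0$. Fix an even $q\ge\max(2,\deg\varphi_0)$. Cauchy–Schwarz and (11) give
$$
\mathbb E\big[1_{s_{j+2}<\varsigma}\,|e^j_{s_{j+2}}|(G_q)\big]\le C\Lambda e^{-J/(8d^2)}. \tag{17}
$$

*Step 6: Summation.* For $t\ge s_{j+2}$, positivity gives
$$
|e_t^j(\varphi_0)|\le C\big(|e^j_{s_{j+2}}|U_{s_{j+2},t}\big)(G_q).
$$
After multiplication by $e^{-Ct}$, the right side is a nonnegative supermartingale. Its initial expectation on $\{s_{j+2}<\varsigma\}$ is bounded by (17).

For $t\in[s_j,s_{j+2}\wedge T]$, apply (4) to $\varphi_0$. The cutoff and source terms are negligible by Step 3, and (15) applies to $\mathcal L\varphi_0$ and $h\varphi_0$. Doob's inequality bounds the $L^2$-norm of the supremum of $|e^j_t(\varphi_0)|$ on this interval, before $\varsigma$, by $CJ^{q+k}\Lambda4^{-J}$.

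Consequently, on $\{\varsigma>T\}$ and outside an event of probability $2/\Lambda$,
$$
\sup_{t\le T}|e^j_t(\varphi_0)|\le C\Lambda^2e^{-J/(8d^2)}.
$$
Summing over $j$ proves the theorem, since $\log n=o(\sqrt J)$. ∎

### E. Convergence of the automatic projection filter

For a polynomial $\varphi$, let $\mathcal E_{n,N}$ be the event that Algorithm 1 runs on all of $[0,T]$ and
$$
\sup_{t\le T}|\hat\pi_t(\varphi)-\pi_t(\varphi)|\le\exp\Big(-\frac{n^\beta}{10d^2}\Big).
$$

**Theorem 5.** Let Assumptions 1–3 hold.

1. For the guarded filter, choose any $N_n\ge n^a$ and any finite set of update times for each $n$. Then, $\mathbb P$-almost surely, $\mathcal E_{n,N_n}$ occurs for all sufficiently large even $n$.
2. Suppose also that $|b|+|\nabla b|\le C\langle x\rangle$ and that $h$ is polynomial. For the plain filter, with update times independent of $N$,
$$
\lim_{n\to\infty}\liminf_{N\to\infty}\mathbb P(\mathcal E_{n,N})=1 .
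$$

*Proof.* For the first part, apply Theorem 3, and Theorem 4 to both $\varphi$ and $1$. The exceptional probabilities are summable. Borel–Cantelli and $\mathbb P\sim\mathbb Q$ give survival and the unnormalized estimates almost surely. Normalization introduces only a finite random factor, since $\inf_t\sigma_t(1)>0$. The smaller exponent absorbs this factor.

For the second part, choose $\kappa$ so that $\inf_t\sigma_t(1)\ge2\kappa$ with probability close to one. For large $n$, Theorem 4 gives $\inf_{t<\zeta}\rho_t(1)\ge\kappa$ with probability close to one, uniformly in $N$. Theorem 2 then gives survival as $N\to\infty$, and the error bound follows as before. ∎

In fixed dimension, the guarded filter thus attains a small error $\epsilon$ in a conditional moment with $(\log(1/\epsilon))^{O(1)}$ parameters and nodes. The conclusion concerns the weighted nodes $\hat\pi_t$. It does not require $e^{c^\top\theta_t}$ to be integrable on $\mathbb R^d$.

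## IV. Examples

### A. Exact integration as a singular limit

For model (5), the mass condition in Theorem 2 can be removed. Put $z_t=\hat\pi_t(x^2)$. Under $\mathbb Q$, its drift is
$$
\hat\pi_t(\mathcal Lx^2)-\tfrac1{16}z_t\operatorname{Var}_{\hat\pi_t}(x^2)\le2+z_t .
$$
Hence $\sup_tz_t$ is tight, uniformly in $N$. The same holds for $\sup_t|\log\rho_t(1)|$, because $d\log\rho_t(1)=\frac14z_t\,dy_t-\frac1{32}z_t^2\,dt$.

For every fixed $n\ge4$, $\delta>0$ and $T$, the plain filter therefore survives to time $T$ with probability tending to one as $N\to\infty$. With the same statistics and prior, exact integration breaks down at a time of order $\delta$.

### B. Cubic sensor

The first example of [4] has constant drift, nonzero additive noise, $h\propto x^3$ and $p_0\propto e^{2x^2-x^4}$. Assumptions 1–3 hold with $k=3$. Both parts of Theorem 5 apply, with $\beta=1/32$.

### C. Modified Van der Pol oscillator

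In the parameters of [4], this model has
$$
A=\begin{bmatrix}\kappa&1\\-1&\kappa+\mu\end{bmatrix},\qquad B=\begin{bmatrix}0\\\sigma_w\end{bmatrix},\qquad b(x)=-\frac{\mu}{\sigma_w}x_1^2x_2,
$$
with a linear sensor and a Gaussian prior. The pair $(A,B)$ is controllable, and $x^\top Bb(x)\le0$. The first part of Theorem 5 applies with $\beta=1/64$, although the drift is cubic and the noise acts on only one coordinate.

### D. Comparison of the two bijections

A polynomial node count is impossible for the error-function bijection of [4] with Gauss–Chebyshev nodes. These nodes satisfy $1-|\tilde x_i|\ge N^{-2}$. Since $\operatorname{erfc}s\le e^{-s^2}$ for $s\ge0$, their images lie within $2\sqrt{\log N}$ standard deviations of the mean. Matching the $n$-th standard Gaussian moment requires
$$
(4\log N)^{n/2}\ge(n-1)!!\ge(n/e)^{n/2}.
$$
Thus even the initial moment matching needs $N\ge e^{n/(4e)}$.

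## V. Conclusions

We have shown that a finite quadrature can keep a projection filter running when exact integration cannot. With moment-preserving updates and a small safeguard, the Gauss–Hermite filter converges at a stretched-exponential rate using polynomially many nodes. For drifts of linear growth and polynomial sensors, it converges without the safeguard when the quadrature is sufficiently fine.

The exponents $a$ and $\beta$ are not optimized and are not practical prescriptions. The results assume exact time integration on a finite horizon. They do not cover sparse grids with negative weights, state-dependent noise such as that in the epidemiological example of [4], or node updates that retain $\theta$.
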